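\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Between Projection and PCA:\\ A Square-Root Law for Projecting Many Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of ridge regressions needed to project $m$ vectors onto the principal components of a $d$-column matrix that lie above a given threshold. Suppose there are at most $k$ such components and the relative spectral gap at the threshold is $\gamma$. For $k\ge\max\{m,4\}$ and $\gamma,\epsilon$ below an absolute constant, we prove that error $\epsilon$ requires
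\[
\Omega\Big(\min\Big\{d,\ s/\gamma,\ \sqrt{s(k+s)/\gamma}\Big\}\Big)\ \text{calls},\qquad s=m\ln(1/\epsilon).
\]
The bound covers randomized adaptive algorithms with exact solves and a free choice of regularization parameter in every call. A deterministic algorithm matches it up to a constant factor when $\epsilon\le\gamma/k$, and up to $O(\log(k/\gamma))$ otherwise. Both results also hold for principal component regression.

Thus, ignoring logarithms, the cost for $m\le k\le m/\gamma$ is $\min\{d,\sqrt{mk/\gamma}\}$. This can be polynomially below both the $m/\gamma$ of PCA-free projection and the $k/\sqrt\gamma$ of PCA. The lower bound uses the exact posterior of a random unitary matrix after adaptive ridge solves, together with the repulsion of its eigenvalues.
\end{abstract}

\section{Introduction}

Principal components are often computed only so that other vectors can be projected onto their span. Frostig, Musco, Musco and Sidford \cite{FMMS16} showed that the components can be bypassed. One vector can be projected by a sequence of ridge regressions whose length is independent of the number of components. That work must be repeated for each new vector, whereas principal component analysis (PCA) is paid for once. So it is natural to ask:

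\begin{quote}
\emph{By how much is projection cheaper than PCA, and how fast does the advantage disappear as more vectors are projected?}
\end{quote}

We answer this in the black-box model by proving a lower bound and giving an algorithm that attains it, up to at most a logarithmic factor. Over a wide range of parameters the algorithm computes only some of the components and uses a polynomial to handle the others.

\subsection{Motivation: many vectors, one matrix}

Several vectors share a projection when a batch of data is denoised, or when several responses are fitted by principal component regression (PCR). Let $A$ be a real matrix with $d$ columns. Let $P_\lambda$ project onto the eigenvectors of $A^\top A$ with eigenvalue above $\lambda>0$, and put $A_\lambda=AP_\lambda$.

\begin{definition}[Batch projection and regression]
The parameters $\lambda$, $1\le k\le d$ and $\gamma,\epsilon\in(0,1/2]$ are given. It is promised that $A^\top A$ has at most $k$ eigenvalues above $\lambda$ and none in $((1-\gamma)\lambda,(1+\gamma)\lambda)$. In \emph{batch projection} we receive $y_1,\dots,y_m$ and must return $x_1,\dots,x_m$ with $\|x_i-P_\lambda y_i\|\le\epsilon\|y_i\|$. In \emph{batch PCR} we receive $b_1,\dots,b_m$ and need $\|A(x_i-A_\lambda^\dagger b_i)\|\le\epsilon\|b_i\|$.
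\end{definition}

The error measures are those of \cite{FMMS16}. An algorithm sees $A$ only through \emph{calls}, each of which returns one of
\[
Av,\qquad A^\top v,\qquad (A^\top A+\mu I)^{-1}v
\]
exactly. The vector $v$ and the parameter $\mu>0$ may be any measurable functions of the earlier replies and a random seed. Other computation is free. On every valid input, all $m$ outputs must be correct simultaneously with probability at least $2/3$. We count calls in the worst case.

\subsection{A first estimate: the two known methods}

Ignore logarithms for now. The method of \cite{FMMS16} uses $\gamma^{-2}$ calls per vector, which Allen-Zhu and Li \cite{AL17} reduced to $\gamma^{-1}$. A batch therefore costs $m/\gamma$. Alternatively, block Krylov iteration \cite{MM15} finds the top components with $k/\sqrt\gamma$ calls, after which projection needs no more calls.

A heuristic suggests mixing the two. Components above $(1+L)\lambda$ should cost $1/\sqrt L$ calls each to find. Once they are removed, the threshold is near the end of the spectrum, where degree $\sqrt L/\gamma$ suffices to resolve the gap. The total $k/\sqrt L+m\sqrt L/\gamma$ is smallest at $L=k\gamma/m$, where it has order $\sqrt{mk/\gamma}$.

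\subsection{Main result: a square-root law}

Our main theorem says that no algorithm does better than this mixture. Define
\[
Q(s)=\min\Big\{d,\ \frac{s}{\gamma},\ \sqrt{\frac{s(k+s)}{\gamma}}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for $\max\{m,4\}\le k\le d$ and $\gamma,\epsilon\le c$, batch projection and batch PCR each require at least $c\,Q(m\ln(1/\epsilon))$ calls. This holds even for square matrices with all singular values in $[1,3]$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Batch projection and batch PCR can be solved deterministically with $O\big(Q(m\ln\frac{k}{\gamma\epsilon})\big)$ calls, using only $\mu=\lambda$. Each output is produced before the next input vector is read.
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, if $\epsilon\le\gamma/k$ then both problems have complexity $\Theta\big(Q(m\ln(1/\epsilon))\big)$.
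\end{corollary}

Up to logarithms, and below the trivial cost $d$, the picture is as follows. Projecting the vectors separately is optimal when $k\ge m/\gamma$. For $m\le k\le m/\gamma$ the cost is $\sqrt{mk/\gamma}$, so projection is cheaper than PCA by a factor of $\sqrt{k/m}$. At $m=k$ the advantage is gone. For example, when $k=m/\sqrt\gamma$ both known methods spend $\gamma^{-1}$ calls per vector, and the optimum is $\gamma^{-3/4}$.

The lower bound faces two obstacles. First, in the middle range the algorithm makes many more calls than there are top components, so we cannot hide information by giving those components large multiplicities. Second, a ridge solve reveals the action of the matrix on a vector that itself depends on the matrix. This biases the part of the matrix that has not been seen.

We take $A=2I+U$ for a random unitary $U$, in dimension proportional to the number of calls. The bias turns out to be a product of determinants, and we cancel it by making \emph{additional} solves. The unseen part of $U$ is then nearly uniform, so its eigenvalues are not repelled by those the algorithm has located. Since the eigenvalues of $U$ do repel, locating any of them must be very unlikely. We show that it is even less likely than the rare event that $U$ has the promised gap.

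\subsection{Related work}

Musco, Musco and Sidford \cite{MMS18} obtain $\tilde O(1/\gamma)$ calls per vector with the Lanczos method. The matching bound of Eremenko and Yuditskii \cite{EY07} concerns the degree of one polynomial that approximates the sign function on two full intervals. Jin and Sidford \cite{JS19} get faster running times by sampling rows of $A$, which is outside our model.

For matrix--vector products, Simchowitz, El Alaoui and Recht \cite{SER18} prove that PCA needs $\Omega(k\log d/\sqrt\gamma)$ queries in polynomially large dimension. Zhang et al.\ \cite{Z26} prove bounds linear in $k$ for low-rank approximation in every dimension, extending the Wishart method of Braverman et al.\ \cite{BHSW20}. These results require the algorithm to output a $k$-dimensional subspace. The closest work on applying a matrix function to a vector is that of Derezi\'nski, Epperly and Meyer \cite{DEM26}. Building on Chewi et al.\ \cite{C24}, they turn degree bounds into bounds for randomized algorithms; see also Shamir \cite{Sha26}. Their reduction uses eigenvalues of high multiplicity and does not track $k$ or $m$. For one-sided linear solvers, \cite{DEM26} also uses the fact that a Haar matrix stays Haar on the unexplored subspace. Our Lemma~\ref{lem:posterior} extends that fact from products to solves. All of these query bounds are stated for products alone.

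The ingredients of our algorithm have a long history. They include placing polynomial roots at outlying eigenvalues \cite{AL86}, deflating before approximating the sign function \cite{vdE02}, and collecting eigenvectors over successive right-hand sides \cite{SO10}. We also use an observation from \cite{MMM24}: one Krylov sequence filters many vectors at once. Our contribution here is a worst-case analysis that meets the lower bound.

\subsection{Paper layout}
\begin{description}
\item Section~\ref{sec:prelim}: Notation and basic estimates.
\item Section~\ref{sec:lower}: The lower bound, derived from a lemma on eigenvector certificates.
\item Section~\ref{sec:upper}: The matching algorithm, with extensions to PCR and inexact solves.
\item Section~\ref{sec:cert}: Proof of the certificate lemma.
\item Appendices~\ref{app:haar} and~\ref{app:poly}: Proofs of the random matrix and polynomial estimates.
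\end{description}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Norms are Euclidean or spectral unless marked $F$ for Frobenius. The letters $c,C$ denote positive absolute constants that may change between uses. The Chebyshev polynomial $T_j$ satisfies $|T_j|\le1$ on $[-1,1]$ and $T_j'\ge j^2$ on $[1,\infty)$. For $0\le g\le1$ we have $\frac12e^{j\sqrt g}\le T_j(1+2g)\le\cosh(2j\sqrt g)$.

\paragraph{Krylov spaces.} For symmetric $B$, let $\cK_t(B,y)=\operatorname{span}\{y,\dots,B^{t-1}y\}$. The compression $T$ of $B$ to this space can be formed with $t$ products. Its eigenvalues and eigenvectors are the \emph{Ritz values and vectors}. If $\deg f<t$ then $f(B)y=f(T)y$.

\paragraph{Small rotations.} Suppose $E_1,E_2$ have orthonormal columns and $\|E_1-E_2\|\le a$. Then some unitary $O$, real if the $E_i$ are, satisfies
\begin{equation}\label{eq:rot}
OE_1=E_2,\qquad \|O-I\|\le2a.
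\end{equation}
Indeed, the principal angles between the two ranges have sines at most $a$. The same holds for their complements, which therefore have orthonormal bases with $\|F_1-F_2\|\le\sqrt2a$. Take $O=[E_2\ F_2][E_1\ F_1]^*$.

\paragraph{Approximate reciprocals.} Both main theorems use the following estimate.

\begin{lemma}\label{lem:recip}
Let $R(z)$ be a product of at most $t$ factors $1-a_jz$ with $|a_j|\le1/2$. Let $S$ be the Taylor polynomial of $1/R$ at $0$ of order $D$. Then
\[
|RS-1|\le2\cdot6^t(2/3)^D\quad\text{on }|z|\le1,\qquad |RS|\le4\cdot8^t(4/3)^D\quad\text{on }|z|\le2.
\]
\end{lemma}
\begin{proof}
On $|z|\le3/2$ we have $|1/R|\le4^t$, so the $i$th Taylor coefficient has modulus at most $4^t(2/3)^i$. For the first bound, sum over $i>D$ and use $|R|\le(3/2)^t$. For the second, sum over $i\le D$ and use $|R|\le2^t$.
\end{proof}

\paragraph{Random unitary matrices.} An arc of \emph{radius} $a$ consists of the points of the unit circle within angle $a$ of its center. We write $|\cJ|$ for the length of $\cJ$, and $N(\cJ)$ for the number of eigenvalues in it. Estimates of the next kind are standard in random matrix theory; see, for example, \cite{HV17} for sharp asymptotics of overcrowding. Appendix~\ref{app:haar} proves the uniform versions we need.

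\begin{lemma}\label{lem:haar}
Let $U$ be a Haar-random $n\times n$ unitary matrix, $\cI$ an arc of radius $a$, and $r\ge1$ an integer.
\begin{enumerate}
\item[(a)] $\Pr[N(\cI)\ge r]\le(e^3na/r)^{r^2}$.
\item[(b)] If $na\le r\le n$, then $\Pr[N(\cI)\ge r]\ge\big(\frac{na}{4\pi r}\big)^{r^2}$.
\item[(c)] If $na\le r\le n$ and $\cJ\supseteq\cI$ is a union of arcs with $1/n\le|\cJ|\le\pi/4$, then
\[
\Pr[N(\cJ)=N(\cI)=r]\ge e^{-C(n|\cJ|)^2}\Big(\frac{na}{4\pi r}\Big)^{r^2}.
\]
\end{enumerate}
\end{lemma}

\section{From projection to eigenvector certificates}\label{sec:lower}

For an $n\times n$ unitary $U$, view $A=2I+U$ as a real matrix on $\C^n=\R^{2n}$. Its singular values lie in $[1,3]$, and $A^\top A=5I+2U+2U^*$. Each eigenvalue $e^{i\theta}$ of $U$ gives two real principal components, with eigenvalue $5+4\cos\theta$. If $d>2n$, we append an identity block to $A$.

\subsection{Pencil queries and certificates}

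A \emph{pencil query} consists of a vector $v$ and a polynomial $L(z)=\alpha z+\beta$ with $|\alpha|\ne|\beta|$. The reply is the pair $(w,Uw)$, where $w=L(U)^{-1}v$. The query is \emph{mild} if one of $|\alpha|,|\beta|$ is at most half the other.

Every call to $A$ can be simulated by at most two mild queries. The choices $L=1$ and $L=z$ give $Uv$ and $U^*v$. For a ridge solve, define $b\in(0,1/2]$ by $b+1/b=(5+\mu)/2$. Then
\[
(A^\top A+\mu I)^{-1}v=\tfrac b2\,U(U+bI)^{-1}(I+bU)^{-1}v .
\]

Let $\cW$ be the complex span of all the vectors $w$ received. The transcript determines $U$ on $\cW$. Fix $z_0$ on the unit circle. An \emph{$(h,a)$-certificate} is an $h$-dimensional subspace $\cX\subseteq\cW$ such that $\|(U-z_0I)x\|\le a\|x\|$ for all $x\in\cX$. The next lemma, proved in Section~\ref{sec:cert}, is the core of the lower bound.

\begin{lemma}[Certificates are rare]\label{lem:cert}
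Let $h,\rho\ge1$ and $n\ge\max\{200,2h\rho\}$ be integers, and put $a=e^{-15\rho}h/n$. Suppose an adaptive randomized algorithm makes at most $n/100$ mild queries to a Haar-random $U$. Then its transcript contains an $(h,a)$-certificate with probability at most $2e^{-12h^2\rho^2}$.
\end{lemma}

The exponent is quadratic in $h\rho$. This lets us condition on a gap of order $h\rho$ mean eigenvalue spacings, an event whose probability has the same form.

\subsection{The hard instances}

We plant a tight cluster of eigenvalues in the middle of such a gap. The projections at thresholds on either side of the cluster differ by the projection onto the cluster, and this difference yields a certificate.

\begin{theorem}\label{thm:hard}
There are absolute constants $c_1,K,\rho_0>0$, with $c_1\rho_0\ge1$, for which the following holds. Let $m\ge1$, $\rho\ge\rho_0$ and $n\ge2m\rho$ be integers. Put $s=c_1m\rho$ and let $\tau\in\{0\}\cup[s,n]$. If
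\[
d\ge2n,\qquad k\ge4m+2K\tau,\qquad \gamma\le\frac{s(s+\tau)}{120n^2},\qquad \epsilon\le e^{-16\rho},
\]
then batch projection and batch PCR each require more than $n/800$ calls.
\end{theorem}

\begin{proof}
We choose $c_1\le1/5$ small, then $K$ large, then $\rho_0$ large. In particular $m\le s\le n/10$ and $n\ge400m$. Put
\[
h=\lceil m/2\rceil,\qquad a=e^{-15\rho}h/n,\qquad \theta_0=\tau/n,\qquad z_0=e^{i\theta_0}.
\]
Let $\cI$ be the arc of radius $a/8$ about $z_0$. With angles taken in $(-\pi,\pi]$, let $\cJ=\{e^{i\theta}:\big||\theta|-\theta_0\big|\le s/n\}$.

\emph{The event.} Let $\mathcal G$ be the event that the Haar matrix $U$ has these properties:
\begin{enumerate}
\item[(i)] $N(\cJ)=N(\cI)=2m$.
\item[(ii)] For each integer $j\ge0$, the arc of radius $2^js/n$ about $z_0$ contains at most $K2^js$ eigenvalues.
\item[(iii)] If $\tau>0$, at most $K\tau$ eigenvalues have $|\theta|\le\theta_0$.
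\end{enumerate}
We have $2s\le n|\cJ|\le4s$. By Lemma~\ref{lem:haar}(c), property (i) has probability at least $\exp(-Cs^2-Cm^2\rho)\ge e^{-m^2\rho^2}$, for small $c_1$ and large $\rho_0$. Take $K=\max\{e^4,2/c_1\}$. By Lemma~\ref{lem:haar}(a), an arc of radius $x/n$ contains more than $Kx$ eigenvalues with probability at most $e^{-K^2x^2}$. So (ii) or (iii) fails with probability at most $3e^{-4m^2\rho^2}$, and
\begin{equation}\label{eq:good}
\Pr[\mathcal G]\ge\tfrac12e^{-m^2\rho^2}.
\end{equation}

\emph{The promise.} Let $\phi_\pm=\theta_0\pm s/(2n)$ and $\lambda_\pm=5+4\cos\phi_\pm$. If $\tau=0$, we use only $\lambda_+$ and replace the second projection by zero. Each angle $\phi$ in use satisfies $\phi\ge s/(2n)$ and $(s+\tau)/(4n)\le\phi\le1.05$. On $\mathcal G$, every eigenvalue of $U$ has $\big||\theta|-\phi\big|\ge s/(4n)$. The relative gap at the threshold is therefore at least
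\[
\frac49\cdot\frac{s}{4n}\sin\frac\phi2\ \ge\ \frac{s(s+\tau)}{36\pi n^2}\ \ge\ \gamma.
\]
At most $2(K\tau+2m)\le k$ components lie above either threshold, so the promise holds. Moreover, $\Pi=P_{\lambda_+}-P_{\lambda_-}$ is the spectral projector of $U$ for the $2m$ eigenvalues in $\cI$.

\emph{The reduction.} Suppose an algorithm solves batch projection with $q\le n/800$ calls. Put
\[
M=\Big\lfloor\frac{n}{400m}\Big\rfloor\ge\frac n{800m},\qquad f(z)=\frac1M\sum_{j=0}^{M-1}(z/z_0)^j .
\]
On the circle, $|f|\le1$ and $|(z-z_0)f(z)|\le2/M$. On $\cI$ we have $|f|\ge1/2$.

Draw an $n\times m$ standard complex Gaussian matrix $G$ and form $Y=f(U)G$. Run the algorithm on the columns of $Y$ at each threshold, with independent seeds, stopping each run after $q$ calls. Let $X$ be the difference of the outputs, with any padding coordinates dropped. Finally, query the columns of $X,UX,\dots,U^{M-1}X$ with $L=1$, so that the columns of $f(U)X$ lie in $\cW$.

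Given a PCR algorithm instead, feed it $b_i=Ay_i$. Since $A_\lambda^\dagger Ay_i=P_\lambda y_i$, it solves projection with error $3\epsilon$. In either case we make at most $m(M-1)+m+4q+mM\le n/100$ mild queries.

\emph{The certificate.} Fix $U\in\mathcal G$. Summing over the dyadic arcs of (ii) gives
\[
\E\|Y\|_F^2=m\|f(U)\|_F^2\le m\Big(Ks+\sum_{j\ge0}K2^{j+1}s\Big(\frac{\pi n}{M2^js}\Big)^2\Big)\le Cms .
\]
A $2m\times m$ standard complex Gaussian matrix $\Gamma$ has $\E\|\Gamma^\dagger\|_F^2=1$, by the formula for the mean of an inverse Wishart matrix. Hence $\Pi Y$ has full column rank almost surely and $\E\|(\Pi Y)^\dagger\|_F^2\le4$. By Markov's inequality and the algorithm's guarantee, with probability at least $0.9\cdot(2/3)^2=0.4$ we have
\[
\|(\Pi Y)^\dagger\|_F^2\le80,\qquad \|X-\Pi Y\|_F^2\le C\epsilon^2ms .
\]
In that case fewer than $m/4$ singular values of $\Pi Y$ are below $\sqrt{m/320}$, and fewer than $m/4$ singular values of $X-\Pi Y$ exceed $C\epsilon\sqrt s$. So for all $u$ in some $h$-dimensional subspace of $\C^m$,
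\[
\|(X-\Pi Y)u\|\le\epsilon'\|\Pi Yu\|,\qquad \epsilon'=C\epsilon\sqrt\rho .
\]
For such $u$, the vector $x=f(U)Xu\in\cW$ satisfies
\[
\|x\|\ge(\tfrac12-\epsilon')\|\Pi Yu\|,\qquad \|(U-z_0I)x\|\le\Big(\frac a8+\frac{2\epsilon'}M\Big)\|\Pi Yu\| .
\]
Since $\epsilon\le e^{-16\rho}$, a large $\rho_0$ ensures $\epsilon'\le1/4$ and $2\epsilon'/M\le a/8$. These vectors $x$ then form an $(h,a)$-certificate.

By \eqref{eq:good}, a certificate appears with probability at least $0.2e^{-m^2\rho^2}$ under Haar measure. Lemma~\ref{lem:cert} bounds this probability by $2e^{-3m^2\rho^2}$, a contradiction.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\ell=\ln(1/\epsilon)$ and $n=\lfloor c_2Q(m\ell)\rfloor$, where $c_2\le1/2$ is a small constant. At least one call is always necessary, so we may assume that $n$ exceeds any fixed constant. We apply Theorem~\ref{thm:hard} to a batch of size $m'\le m$, with
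\[
\rho=\min\{\lfloor\ell/16\rfloor,\lfloor n/2\rfloor\},\qquad m'=\min\{\lceil m/8\rceil,\lfloor n/(2\rho)\rfloor\},\qquad s=c_1m'\rho .
\]
For small $\epsilon$ we have $\rho\ge\rho_0$. Also $4m'\le k$, $s\ge m'$ and $s\ge c\min\{n,m\ell\}$. Let $\tau=\min\{n,(k-4m')/(2K)\}$ if this is at least $s$, and let $\tau=0$ otherwise. Considering the cases $4m'\ge k/2$ and $4m'<k/2$ shows that $s+\tau\ge c\min\{n,k\}$. Therefore
\[
s(s+\tau)\ge c\min\{n^2,\ nm\ell,\ m\ell(k+m\ell)\}\ge c\,n^2\min\{1,\ \gamma/c_2,\ \gamma/c_2^2\},
\]
with $c$ independent of $c_2$. This is at least $120\gamma n^2$ when $c_2$ and $\gamma$ are small. The remaining hypotheses hold by construction.
\end{proof}

\section{From Ritz values to a matching algorithm}\label{sec:upper}

Following \cite{FMMS16}, we use a ridge solve to map the spectrum into a bounded interval. Let
\[
B=\tfrac12I-\lambda(A^\top A+\lambda I)^{-1},\qquad g=\gamma/24 .
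\]
One call applies $B$. We have $\|B\|\le1/2$, there is no eigenvalue in $(-4g,4g)$, and $P_\lambda$ projects onto the positive eigenspace.

\subsection{Project or deflate}

Each round of the algorithm builds one Krylov space. If it has many positive Ritz values, we extract that many directions close to the top eigenspace and remove them for good. If it has few, the next lemma finishes the current vector. Its polynomial $p$ does the filtering, and $f$ serves to certify the result. The proof is in Appendix~\ref{app:poly}.

\begin{lemma}[Filter with few exceptions]\label{lem:poly}
Let $0<\delta\le g\le1/4$ and $\ell=\ln(1/\delta)$, and let $r$ be an integer with $\ell\le r\le\ell/g$. For any set $\Lambda\subset(0,1]$ of at most $r$ points, one can construct real polynomials $p,f$ of degree $O(\sqrt{\ell r/g})$ with
\[
|p-1|\le3\delta\ \text{ on }[-1,-g],\qquad f\ge\tfrac12\ \text{ on }[g,1],\qquad |pf|\le2\delta\ \text{ on }[-1,0]\cup\Lambda .
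\]
\end{lemma}

\begin{algorithm}[ht]
\caption{(\textsc{project-or-deflate}) Batch projection}\label{alg}
\textbf{input}: products with $B$, vectors $y_1,\dots,y_m$, parameters $k,g,\epsilon$
\begin{algorithmic}
\STATE $\delta:=c_3\epsilon g/k$,\quad $\ell:=\ln(1/\delta)$,\quad $r:=\lceil k/m+\ell\rceil$,\quad $t:=\lceil C_3\sqrt{\ell r/g}\,\rceil$
\STATE $\cH:=$ the whole space,\quad $i:=1$
\WHILE{$i\le m$}
\STATE $B':=$ compression of $B$ to $\cH$,\quad $y':=$ projection of $y_i$ onto $\cH$
\STATE $\Lambda:=$ the positive Ritz values of $\cK_t(B',y')$
\IF{$|\Lambda|\le r$}
\STATE \textbf{output} $x_i:=y_i-p(B')y'$, with $p$ from Lemma~\ref{lem:poly};\quad $i:=i+1$
\ELSE
\STATE $\cV:=$ span of $r$ Ritz vectors with positive Ritz values
\STATE $\cZ:=T_t((1+g)I+B')\cV$,\quad $\cH:=\cH\cap\cZ^\perp$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $g\le1/4$ and $\epsilon\le1/2$. Let $B$ be any symmetric matrix with $\|B\|\le1$, at most $k$ positive eigenvalues, and no eigenvalue in $(-2g,2g)$. Let $P$ project onto its positive eigenspace. Suppose $c_3$ is small enough, $C_3$ is large enough, and $r\le\ell/g$. Then Algorithm~\ref{alg} uses at most $4mt$ products, and $\|x_i-Py_i\|\le\epsilon\|y_i\|$ for all $i$.
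\end{theorem}

\begin{proof}
Let $P'$ project onto the positive eigenspace of $B'$, and write $\Pi_{\cZ}$ for the projector onto a subspace $\cZ$. We claim that after $j$ deflations,
\begin{equation}\label{eq:inv}
\operatorname{rank}P'\le k-jr,\qquad \min|\operatorname{spec}B'|\ge2g-Cj\delta,\qquad \|P-\Pi_{\cH^\perp}-P'\|\le Cj\delta/g .
\end{equation}
This holds for $j=0$. It forces $j\le k/r$, so for small $c_3$ the spectrum of $B'$ always avoids $(-g,g)$.

\emph{A deflation round.} Every $v\in\cV$ has $v^\top B'v\ge0$, and hence $\|P'v\|^2\ge g\|v-P'v\|^2$. The Chebyshev filter has modulus at most $1$ on the negative spectrum and at least $\frac12e^{t\sqrt g}$ on the positive spectrum. Since $t\sqrt g\ge C_3\ell$, the space $\cZ$ has dimension $r$, and $\|z-P'z\|\le\delta\|z\|$ for all $z\in\cZ$.

Apply \eqref{eq:rot} to the principal vectors of $\cZ$ and $P'\cZ$. We get an orthogonal map $O$ of $\cH$ with $O\cZ=P'\cZ$ and $\|O-I\|\le C\delta$. The positive eigenspace of $O^\top B'O$ contains $\cZ$ exactly. Compressing this matrix to $\cH\cap\cZ^\perp$ therefore does not shrink the gap, and it leaves the positive projector $O^\top P'O-\Pi_{\cZ}$, whose rank is smaller by $r$. The new $B'$ is within $C\delta$ of this compression. Weyl's inequality and the Davis--Kahan theorem \cite{DK70} now give \eqref{eq:inv} for $j+1$.

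\emph{An output round.} We have $\deg(pf)<t$, and $|pf|\le2\delta$ at every Ritz value. Thus $\|f(B')p(B')y'\|\le2\delta\|y'\|$. As $f\ge1/2$ on the positive spectrum, $\|P'p(B')y'\|\le4\delta\|y'\|$. On the negative spectrum $|p-1|\le3\delta$. So $p(B')y'$ is within $7\delta\|y_i\|$ of $y'-P'y'$. By \eqref{eq:inv},
\[
\|x_i-Py_i\|\le(7\delta+Ck\delta/g)\|y_i\|\le\epsilon\|y_i\| .
\]

\emph{Cost.} There are at most $m+k/r\le2m$ rounds. Each vector needed in a round is a known polynomial in $B'$, of degree less than $2t$, applied to $y'$. This includes all $r$ basis vectors of $\cZ$. So a round takes at most $2t$ products.
\end{proof}

\subsection{Regression and inexact solves}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\ell=\Theta(\ln\frac k{\gamma\epsilon})$. For projection, use the cheapest of three methods. Reading $A$ takes $d$ calls. Applying the step polynomial $\sigma_{-g,g}$ of Lemma~\ref{lem:step} to each vector takes $O(m\ell/\gamma)$ calls. If $r\le\ell/g$, Theorem~\ref{thm:alg} gives $O(\sqrt{m\ell(k+m\ell)/\gamma})$ calls. If $r>\ell/g$, the second method already meets this last bound.

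For PCR, either read $A$ or apply one of the other two methods to $A(A^\top A+\lambda I)^{-1}A^\top-\frac12I$. This matrix costs three calls to apply and satisfies the same spectral assumptions as $B$. Its positive projector is $\Pi=AA_\lambda^\dagger$. For each $b$ we obtain $b'$ with $\|b'-\Pi b\|\le\epsilon\|b\|/2$. Using the series from \cite{FMMS16}, we return
\[
x=\sum_{i=1}^{j}\lambda^{i-1}(A^\top A+\lambda I)^{-i}A^\top b',\qquad j=\lceil\log_2(2/\epsilon)\rceil .
\]
With $H=\lambda(AA^\top+\lambda I)^{-1}$ we have $Ax=(I-H^j)b'$ and $\|H\Pi\|\le1/2$. Therefore $\|Ax-\Pi b\|\le\|b'-\Pi b\|+2^{-j}\|b\|\le\epsilon\|b\|$. The $O(m\ell)$ extra calls are within both bounds.
\end{proof}

The projection algorithm does not need exact solves. Suppose it makes at most $q$ products, and each product of $B$ with a unit vector has error at most $\eta$. Submit only the normalized part of each request that is orthogonal to the earlier ones, so that the submitted vectors $v_1,v_2,\dots$ are orthonormal. In the $i$th reply, replace the components along $v_1,\dots,v_{i-1}$ by the values that symmetry dictates. The corrected replies are exact for a symmetric matrix $B+E$ with $\|E\|_F\le\sqrt{2q}\,\eta$. If $\eta\le c\epsilon\gamma/\sqrt q$, then Theorem~\ref{thm:alg} applies to $B+E$, and Davis--Kahan bounds the total error by $2\epsilon$. This argument assumes that the remaining arithmetic is exact.

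\section{Bounding the probability of a certificate}\label{sec:cert}

It remains to prove Lemma~\ref{lem:cert}. By fixing the seed we may assume the algorithm is deterministic. If a query has $v\in L(U)\cW$, its reply is already determined, and we skip it. Every other query raises $\dim\cW$ by one.

\subsection{The posterior after adaptive solves}

For a unitary $U_0$, let $\nu_{\cW,U_0}$ be the law of $U_0(I_{\cW}\oplus V)$, where $V$ is Haar on $\cW^\perp$. This is the uniform law on the unitaries that agree with $U_0$ on $\cW$.

\begin{lemma}\label{lem:posterior}
Let $U$ be Haar-random. After adaptive pencil queries with polynomials $L_1,\dots,L_t$, the conditional law of $U$ has density proportional to $\prod_j|\det L_j(U)|^2$ with respect to $\nu_{\cW,U_0}$. Here $U_0$ is any unitary consistent with the transcript.
\end{lemma}

\begin{proof}
We use induction. Given the past, the earlier factors form a fixed density, which is carried along under conditioning. So it suffices to treat one query $(L,v)$ with $U\sim\nu=\nu_{\cW,U_0}$ and $v\notin L(U_0)\cW$. Put $D(U)=|\det L(U)|^2$, a continuous positive function.

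Let $\varphi$ be a continuous function of $U$. For $w\notin\cW$, let $\bar\varphi(w,Uw)$ be its average under $\nu_{\cW+\C w,U}$. This average is continuous in $(w,U)$. For a \emph{fixed} $w$, invariance of Haar measure gives $\E[\varphi\mid Uw]=\bar\varphi$. Given a bounded continuous $\psi$, define
\[
\Phi(v)=\E\big[D(U)^{-1}\psi(w,Uw)\big(\varphi(U)-\bar\varphi(w,Uw)\big)\big],\qquad w=L(U)^{-1}v .
\]
Let $\chi$ be continuous, with compact support disjoint from $L(U_0)\cW$. The substitution $v=L(U)w$ has real Jacobian $D(U)$, so
\[
\int\chi(v)\Phi(v)\,dv=\int\E\big[\chi(L(U)w)\,\psi(w,Uw)\,(\varphi-\bar\varphi)\big]\,dw=0 .
\]
The last equality holds because, for fixed $w$, the first two factors are functions of $Uw$. Since $\Phi$ is continuous off $L(U_0)\cW$, it vanishes at every such $v$. Thus under the measure $D^{-1}\nu$, the conditional law given the reply is $\nu_{\cW+\C w,U}$. Under $\nu$ it is this law reweighted by $D$.
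\end{proof}

The density can vary by a factor exponential in $tn$, which is too much for our purposes. We flatten it by giving the algorithm more information.

\begin{lemma}\label{lem:flat}
Let $n\ge200$. After at most $n/100$ mild queries, one can append at most $n/4$ pencil queries so that the conditional density in Lemma~\ref{lem:posterior} is at least $1/2$ everywhere.
\end{lemma}

\begin{proof}
On the unit circle $|\alpha z+\beta|=|\bar\alpha+\bar\beta z|$. Hence for each mild $L_j$, the modulus $|L_j(z)|$ on the circle is proportional to $|1-a_jz|$ for some $|a_j|\le1/2$. Apply Lemma~\ref{lem:recip} to $R=\prod_j(1-a_jz)$, with Taylor order $\lfloor n/4\rfloor$. On the circle,
\[
|RS-1|\le2\cdot6^{n/100}(2/3)^{n/4-1}\le\frac1{10n}.
\]
In particular $S$ has no root on the circle. For each linear factor $L$ of $S$, make one query with any $v\notin L(U)\cW$. The density is now proportional to $|\det(RS)(U)|^2$, which lies in $[0.8,1.25]$.
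\end{proof}

\subsection{A certificate defeats eigenvalue repulsion}

Under Haar measure, crowding $h+r$ eigenvalues into a short arc has an exponent of $(h+r)^2$. Given a certificate for $h$ of them, we show that the exponent is only $r^2$. The tool is the Schur complement of a unitary matrix, which is the classical characteristic function of Liv\v sic. See \cite{Ner02} for its use with Haar measure.

\begin{lemma}\label{lem:crowd}
Let $U\sim\nu_{\cW,U_0}$ with $\dim\cW\le n/2$, and suppose $\cW$ contains an $(h,a)$-certificate. Let $r$ be an integer with $0<na\le r\le n/2$. With probability at least $\big(\frac{na}{8\pi r}\big)^{r^2}$, the arc of radius $5a$ about $z_0$ contains at least $h+r$ eigenvalues of $U$.
\end{lemma}

\begin{proof}
Let $\cX$ be the certificate. By \eqref{eq:rot}, there is a fixed unitary $O$ with $\|O-I\|\le2a$ and $OU_0x=z_0x$ for all $x\in\cX$. Put $H=z_0(OU_0)^*$, and split it into blocks $H_{ij}$ along $\cW\oplus\cW^\perp$. For every vector $v$,
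\[
\|(OU-z_0I)v\|=\|((I\oplus V)-H)v\| .
\]

If $H_{11}^*u=u$, unitarity forces $H_{12}^*u=0$. Hence the range of $H_{12}$ lies in that of $I-H_{11}$. For $\xi\in\cW^\perp$, define $w(\xi)=(I-H_{11})^\dagger H_{12}\xi\in\cW$. Then
\[
H(w(\xi)+\xi)=w(\xi)+\Theta\xi
\]
for a fixed linear map $\Theta$ of $\cW^\perp$. Comparing norms shows that $\Theta$ is unitary. Also, $w(\xi)$ is orthogonal to $\ker(I-H_{11})$, which contains $\cX$. So for $x\in\cX$ and $v=x+w(\xi)+\xi$,
\[
\|(OU-z_0I)v\|=\|(\Theta^*V-I)\xi\|,\qquad \|v\|^2\ge\|x\|^2+\|\xi\|^2 .
\]

The matrix $\Theta^*V$ is Haar, in a dimension between $n/2$ and $n$. By Lemma~\ref{lem:haar}(b), with the stated probability it has $r$ eigenvalues within angle $a$ of $1$. Let $\xi$ range over the span of their eigenvectors. The vectors $v$ then fill a space of dimension $h+r$, on which $\|(U-z_0I)v\|\le3a\|v\|$. Since $U$ is normal, it has at least $h+r$ eigenvalues within distance $3a$ of $z_0$, and so within angle $5a$.
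\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Append the queries of Lemma~\ref{lem:flat}. Any certificate survives, and $\dim\cW\le n/2$. Let $\pi_0$ be the probability that the extended transcript contains a certificate. This event is determined by the transcript. Put $r=h\rho$ and $x=na/r\le e^{-15\rho}$.

Consider the event that at least $h+r$ eigenvalues lie within angle $5a$ of $z_0$. Lemmas~\ref{lem:flat} and~\ref{lem:crowd} bound its probability from below, and Lemma~\ref{lem:haar}(a) bounds it from above:
\[
\tfrac12\pi_0\,(x/26)^{r^2}\le(101x)^{(r+h)^2}\le(101x)^{r^2+2rh}.
\]
Since $26\cdot101<e^8$ and $101<e^5$,
\[
\pi_0\le2\exp\big(8r^2+2rh(5-15\rho)\big)\le2e^{-12h^2\rho^2}.\qedhere
\]
\end{proof}

\appendix

\section{Eigenvalues of a random unitary matrix}\label{app:haar}

We use three classical facts.
\begin{itemize}
\item \emph{Weyl's formula.} The eigenangles of a Haar unitary have density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2$.
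\item \emph{The Heine--Szeg\H o identity} (see \cite{BD02}). For bounded $\varphi$ with Fourier coefficients $\hat\varphi$, we have $\E\prod_j\varphi(e^{i\theta_j})=\det(\hat\varphi(j-l))_{0\le j,l<n}$.
\item \emph{The trigonometric Remez inequality} \cite[Section 5.1]{BE95}. If a real trigonometric polynomial of degree at most $n$ has modulus at most $1$ outside a set of length $\sigma\le\pi/2$, then its modulus is at most $e^{Cn\sigma}$ everywhere.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Give the polynomials of degree less than $n$ the norm of $L^2(d\theta/2\pi)$. Let $G_{\cI}$ be the matrix of the form $p\mapsto\int_{\cI}|p|^2\,d\theta/2\pi$, with eigenvalues $\omega_0\ge\omega_1\ge\cdots$ in $[0,1]$. Heine--Szeg\H o gives $\E x^{N(\cI)}=\prod_j(1-\omega_j+x\omega_j)$. So $N(\cI)$ is distributed as a sum of independent Bernoulli variables with means $\omega_j$. Writing $e_r$ for the $r$th elementary symmetric function of the eigenvalues, we get
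\[
\omega_0\cdots\omega_{r-1}\le\Pr[N(\cI)\ge r]\le e_r(G_{\cI}).
\]
By rotation invariance, assume $\cI$ is centered at $1$.

(a) We may assume $na\le r\le n$. Suppose $\|p\|=1$ and $p(e^{i\theta})$ vanishes to order $j$ at $\theta=0$, which imposes $j$ linear conditions. Its $j$th derivative is at most $n^{j+1/2}$ in modulus, so $|p(e^{i\theta})|\le\sqrt n\,(n|\theta|)^j/j!$. The min-max principle gives $\omega_j\le(na)^{2j+1}/j!^2$. Any $r$ distinct indices have $\sum(2j+1)\ge r^2$. Hence
\[
e_r(G_{\cI})\le\Big(\frac{na}r\Big)^{r^2}\frac1{r!}\Big(\sum_{j\ge0}\frac{r^{2j+1}}{j!^2}\Big)^r\le\Big(\frac{na}r\Big)^{r^2}\frac{(re^{2r})^r}{r!}\le\Big(\frac{e^3na}r\Big)^{r^2}.
\]

(b) Let $M=\lfloor n/r\rfloor$ and $b=Ma$, so that $na/(2r)\le b\le1$. The map
\[
p(z)\mapsto M^{-1/2}(1+z+\dots+z^{M-1})\,p(z^M)
\]
embeds the polynomials of degree less than $r$ isometrically into those of degree less than $n$. On $\cI$, the prefactor has squared modulus at least $M/2$. So the compression of $G_{\cI}$ to the image dominates $\frac12G'$, where $G'$ is the analogous $r\times r$ matrix for an arc of radius $b$. By interlacing, $\omega_0\cdots\omega_{r-1}\ge2^{-r}\det G'$.

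Now $\det G'$ is the probability that all eigenangles of an $r\times r$ Haar unitary lie in $[-b,b]$. Rescale the angles in Weyl's formula by $b/\pi$, and use $\sin(\alpha x)\ge\alpha\sin x$ for $\alpha\in[0,1]$ and $x\in[0,\pi]$. This gives $\det G'\ge(b/\pi)^{r^2}$. Therefore
\begin{equation}\label{eq:prod}
\omega_0\cdots\omega_{r-1}\ge\Big(\frac{na}{4\pi r}\Big)^{r^2}.
\end{equation}

(c) The probability in question is the coefficient of $x^r$ in $\det(I-G_{\cJ}+xG_{\cI})$. It equals
\[
\det(I-G_{\cJ})\;e_r\big(G_{\cI}^{1/2}(I-G_{\cJ})^{-1}G_{\cI}^{1/2}\big)\ \ge\ \det(I-G_{\cJ})\,\omega_0\cdots\omega_{r-1}.
\]
By \eqref{eq:prod}, it remains to bound the determinant. Markov's inequality shows that $|p|^2\le|\cJ|^{-1}\int_{\cJ^c}|p|^2d\theta$ outside a set of length at most $2|\cJ|$. The Remez inequality then gives $\int_{\cJ}|p|^2\le e^{Cn|\cJ|}\int_{\cJ^c}|p|^2$. Since $n|\cJ|\ge1$, every eigenvalue $\omega$ of $G_{\cJ}$ has $1-\omega\ge e^{-Cn|\cJ|}$. The trace of $G_{\cJ}$ is $n|\cJ|/2\pi$, so at most $n|\cJ|/\pi$ eigenvalues exceed $1/2$. The others satisfy $1-\omega\ge e^{-2\omega}$. Multiplying these bounds gives $\det(I-G_{\cJ})\ge e^{-C(n|\cJ|)^2}$.
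\end{proof}

\section{The filter polynomials}\label{app:poly}

We start with a standard monotone approximation to a step.

\begin{lemma}\label{lem:step}
Let $-16\le a<b\le16$, $w=b-a$ and $0<\delta\le1/2$. There is a polynomial $\sigma_{a,b}$ of degree $O\big(w^{-1}\log(2+\frac1{\delta w})\big)$ that is nondecreasing on $\R$, lies in $[0,\delta]$ on $[-16,a]$, and lies in $[1-\delta,1]$ on $[b,16]$.
\end{lemma}
\begin{proof}
Let $\kappa(u)=T_j\big(1+(u-a)(b-u)/1024\big)^2$. It is at most $1$ on $[-16,16]\setminus[a,b]$, and at least $\frac14e^{cjw}$ on the middle half of $[a,b]$. Take $\sigma_{a,b}(u)=\int_{-16}^u\kappa\big/\int_{-16}^{16}\kappa$. Both errors are at most $256w^{-1}e^{-cjw}$, which is at most $\delta$ for $j$ of the stated order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $M=\lfloor\sqrt{\ell/(rg)}\rfloor\ge1$, so that $\ell/(4r)\le M^2g\le1$. We work in the variable $u=T_M(1+g+x)$. It maps $[-1,-g]$ into $[-1,1]$ and is increasing for $x\ge-g$. The points $x=-g,0,g$ go to
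\[
1=u_0<u_1<u_2\le\cosh2<4,
\]
and consecutive differences are at least $M^2g\ge\max\{\delta,\ell/(4r)\}$. Hence the steps $\sigma_{u_0,u_1}$ and $\sigma_{u_1,u_2}$, with accuracy $\delta$, have degree $O(r)$.

Let $R(u)=\prod_v(1-u/v)$, where $v$ ranges over the images of points of $\Lambda$ that exceed $16$. Apply Lemma~\ref{lem:recip} in the variable $z=u/8$. Since $r\ge\ell$, we obtain $S$ of degree $O(r)$ with $|RS-1|\le\delta$ on $[-8,8]$ and $|RS|\le e^{Cr}$ on $[-16,16]$. Choose $\sigma_{4,8}$ with accuracy $\delta e^{-Cr}$, which also takes degree $O(r)$. Then
\[
J=RS\,(1-\sigma_{4,8})
\]
satisfies $|J-1|\le2\delta$ on $[-1,4]$ and $|J|\le2$ on $[-1,16]$. It vanishes at each image of a point of $\Lambda$ beyond $16$. Set
\[
p=J\,(1-\sigma_{u_0,u_1}),\qquad f=\sigma_{u_1,u_2}.
\]
For $u\in[-1,1]$ we have $|p-1|\le3\delta$. For $u\ge u_2$, monotonicity gives $f\ge1/2$. On $[-1,16]$ the factors $1-\sigma_{u_0,u_1}$ and $f$ lie in $[0,1]$, and one of them is at most $\delta$, so $|pf|\le2\delta$. Every point of $[-1,0]\cup\Lambda$ maps either into this interval or to a root of $J$. Finally, as polynomials in $x$, both $p$ and $f$ have degree $O(Mr)=O(\sqrt{\ell r/g})$.
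\end{proof}

\end{document}
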